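# The Value of Observing Regeneration Times: Minimax Rates at Every Confidence Level and Applications to Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when the regeneration times of a regenerative process cannot be observed. We consider one trajectory of length $n$, started at a regeneration, whose cycle lengths have mean $m$ and a bounded normalized moment of order $p>1$. For a finite class of bounded losses, we determine the minimax estimation error and the minimax excess risk, both with observed and with hidden regeneration times. The bounds match up to constants, uniformly in $n$, $m$, the size of the class and the failure probability $\delta$. With $N=n/m$, the two problems have the same rate as long as $\delta\ge N^{1-p}$. Below this level, empirical averages are no longer consistent and the problems separate. Consistent estimation remains possible down to $\delta=N^{-p}$ if the regeneration times are observed, but only down to $\delta=N^{-p^2/(p+1)}$ if they are hidden. The optimal estimator in the hidden case uses the beginning of the trajectory to decide whether the rest can be trusted. We also obtain the minimax order of every moment of the error.

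## 1 Introduction

Regeneration splits a dependent sequence into independent cycles, to which the tools of i.i.d. statistics can be applied. Banerjee and Alquier [1] recently used this to prove Bernstein and PAC-Bayes inequalities. They also showed that the minimax error for a long-run mean has order $\sqrt{m/n}$ at a fixed confidence level, where $m$ is the mean cycle length. Their estimators, and their definition of the minimax error, assume that the cycle boundaries are observed. Often they are not: a queue may be monitored only through its costs, or the minorization that splits a Markov chain may be unknown. It is therefore natural to ask whether the boundaries are merely convenient, or whether they carry information that cannot be recovered from the observations.

We show that the answer depends on the confidence level, and we determine it up to constants. Suppose that the cycle lengths have a bounded normalized moment of order $p>1$. Put
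$$N=n/m,\qquad \gamma=\min\{1/2,\,1-1/p\},\qquad \eta=\min\{1,\ \delta N^{p-1}\}.$$
For $M$ losses and failure probability $\delta$, Theorem 4.1 shows that the minimax errors have the following orders, truncated at one:
$$\left(\frac{\log(2M)+\eta\log(1/\delta)}{\eta N}\right)^{\gamma}\ \text{(observed)},\qquad\quad \left(\frac{\log(2M)+\log(1/\delta)+\eta^{-p}}{\eta N}\right)^{\gamma}\ \text{(hidden)}.$$
For example, take $p=3$, $M=1$ and $\delta=N^{-9/4}$. With the boundaries, the error is of order $N^{-3/8}$. Without them, every estimator has an error of constant order.

The gap has a simple source. Measure time in units of $m$, and suppose that the trajectory changes its behaviour near time $K$. One explanation is that a cycle of length $N$ began there, which can have probability of order $KN^{-p}$. Another is that the trajectory opened with a cycle of length $K$, which can have probability of order $K^{-p}$. The two explanations disagree about which part of the trajectory is typical, and only the boundaries can tell them apart. Both have probability of order $N^{-p^2/(p+1)}$ when $K=N^{p/(p+1)}$.

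The main work is to show that no other configuration of cycles is worse. We compute medians of means on windows of geometrically increasing length, and let the early windows overrule the last one. A second difficulty is that the early windows are too short for a union bound over the class. We therefore consult them only at a bounded number of parameters, chosen from later data. A random shift of the later windows makes this choice almost independent of the early ones.

Section 2 defines the model. Section 3 gives the two estimators and their deviation inequalities, and Section 4 states the minimax theorem. Section 5 describes its consequences in several regimes. All proofs are in Section 6.

### 1.1 Background and Related Literature

The closest result is the minimax theorem of [1, Section 6]. It concerns one loss, observed boundaries and $p>2$. Its upper bound grows like $1/\delta$, while its lower bound does not depend on $\delta$. Our result for observed boundaries closes this gap, and also covers finite classes and all $p>1$.

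Empirical averages under polynomial return times are well understood. Tail inequalities are given in [3, 11], sharp deviation bounds in [6], and sharp moment bounds in [8]. In this literature a deviation of constant size has probability of order $n^{1-p}$. We show that this order is a limitation of the average, and that other estimators improve on it polynomially.

For i.i.d. data, the median of means [15] attains the optimal error $(\log(1/\delta)/n)^\gamma$, even for exponentially small $\delta$ [4, 7]. Łatuszyński, Miasojedow and Niemiro [10] apply it to independent runs of a Markov chain, each continued until a regeneration. Their total observation time is random, as is that of Jerison [9], who fixes the number of cycles. At a fixed horizon, one cycle can use up the whole sample, and this causes the phenomena studied here. Lovas and Tukora [12] study the median of means over blocks of equal length for strongly mixing sequences.

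For split Markov chains, regeneration times can be simulated when the transition density is known [13], or approximated by estimating it [2]. We are not aware of an earlier minimax separation between observed and hidden regeneration times. Besides the median of means, we borrow minimum-distance selection from Yatracos [16], and from [7] the use of rare large observations in lower bounds and a device for combining confidence levels.

## 2 Statement of the problem and notation

Let $\Theta=\{1,\dots,M\}$, and let $Y_t=(Y_t(\theta))_{\theta\in\Theta}\in[0,1]^\Theta$ be the vector of losses at time $t\ge1$. In classification, $Y_t(\theta)=\ell_\theta(Z_t)$ is the loss of classifier $\theta$ on the observation $Z_t$.

The regeneration times are integers $0=S_0<S_1<\cdots$. Cycle $j$ *starts* at $S_{j-1}$, occupies $(S_{j-1},S_j]$, and has length $\Delta_j=S_j-S_{j-1}$. The cycles $(\Delta_j,Y_{S_{j-1}+1},\dots,Y_{S_j})$ are i.i.d. For $p>1$ and $C\ge1$, let $\mathfrak P$ be the class of all such laws with
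$$\mathbb E\Delta_1=m,\qquad \mathbb E\Delta_1^p\le Cm^p .$$
For $M=1$ and $p=2+\varepsilon$, this is the class $\mathfrak P(m,C,\varepsilon)$ of [1]. The risk and the centered cycle sums are
$$R(\theta)=\frac1m\,\mathbb E\sum_{t=1}^{\Delta_1}Y_t(\theta),\qquad \xi_{j,\theta}=\sum_{t=S_{j-1}+1}^{S_j}\{Y_t(\theta)-R(\theta)\}.$$
Thus $\mathbb E\xi_{j,\theta}=0$ and $|\xi_{j,\theta}|\le\Delta_j$.

Fix $n\ge m$. In the *hidden* model, the data are $Y_1,\dots,Y_n$. In the *observed* model, they also include the regeneration times up to $n$. Procedures may be randomized and may depend on $m,C,p$. Writing $\|\cdot\|$ for the maximum norm, we define, for $\star\in\{\mathrm{obs},\mathrm{hid}\}$,
$$r^\star_{n,\delta}=\inf_{\widetilde R}\inf\Big\{r\ge0:\ \sup_{\mathfrak P}\mathbb P(\|\widetilde R-R\|>r)\le\delta\Big\},$$
$$e^\star_{n,\delta}=\inf_{\widetilde\theta}\inf\Big\{r\ge0:\ \sup_{\mathfrak P}\mathbb P\big(R(\widetilde\theta)-\min_\theta R(\theta)>r\big)\le\delta\Big\}.$$

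The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $A,A_0,A_1,c,c_0$ depend only on $p$ and $C$, unless stated otherwise. Medians of vectors are taken coordinatewise. Table 1 collects the remaining notation.

**Table 1.** Notation.

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $N$ | $n/m$ | $\eta$ | $\min\{1,\delta N^{p-1}\}$ |
| $\bar p$ | $\min\{p,2\}$ | $\gamma$ | $1-1/\bar p$ |
| $d$ | $\log(2M)$ | $\Lambda$ | $\log(1/\delta)$ |
| $\varphi^{\mathrm{obs}}$ | $(d+\eta\Lambda)/(\eta N)$ | $\varphi^{\mathrm{hid}}$ | $(d+\Lambda+\eta^{-p})/(\eta N)$ |

## 3 Deviation inequalities at a fixed horizon

### 3.1 Observed regeneration times

Fix an integer $s\ge1$ and divide the cycles into consecutive groups of $s$. For each group completed by time $n$, average $Y_t$ over the times that it occupies. Let $\widehat R^{\mathrm{obs}}$ be the median of these averages, or the constant $1/2$ if there are none.

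**Theorem 3.1.** *There is a constant $A$ such that, for every law in $\mathfrak P$ and every $s\ge1$,*
$$\mathbb P\big(\|\widehat R^{\mathrm{obs}}-R\|>As^{-\gamma}\big)\le A\big(sdN^{-p}+Me^{-N/(8s)}\big).$$

### 3.2 Hidden regeneration times

Fix integers $J\ge1$ and $I\ge pJ$, and put
$$L=I+J,\qquad b=\lfloor n2^{-L-3}\rfloor,\qquad T_j=4b(2^j-1).$$
If $b=0$, return the constant $1/2$. Otherwise, *window $j$* is the interval $(T_j,T_{j+1}]$, for $0\le j\le L$. Note that $T_{L+1}\le n$. Draw $U$ uniformly from $\{0,\dots,b2^I-1\}$, independently of the process, and proceed as follows.

1. **Window estimates.** The *slots* of window $j$ are the $2^j$ intervals $(a,a+2b]$ with
$$a=T_j+U\mathbf 1_{\{j\ge I\}}+2bi,\qquad 0\le i<2^j.$$
They lie inside the window. The mean of a slot is the average of $Y_t$ over its second half $(a+b,a+2b]$. Let $\widehat\mu_j$ be the median of these means.

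2. **Clipping.** For each $\theta$, order $\widehat\mu_0(\theta),\dots,\widehat\mu_L(\theta)$ increasingly. Let $\overline R(\theta)$ be the projection of $\widehat\mu_L(\theta)$ onto the interval between the $(J+1)$-th and the $(I+1)$-th of these values.

3. **Selection.** The *candidates* are $j_0=I$ and $j_{l+1}=\min\{L,\lceil pj_l\rceil\}$, ending with $j_h=L$. For each pair of candidates, take the first coordinate at which their estimates differ most. Let $\widehat\Theta$ be the set of these coordinates. Return $\widehat R^{\mathrm{hid}}=\widehat\mu_{j}$, where the candidate $j$ minimizes $\max_{\theta\in\widehat\Theta}|\widehat\mu_j(\theta)-\overline R(\theta)|$.

Since $L\le2I$, we have $h\le\lceil\log2/\log p\rceil$. For $p\ge2$, the only candidates are $I$ and $L$.

**Theorem 3.2.** *There is a constant $A$ such that, for every law in $\mathfrak P$ and all $I,J$ as above,*
$$\mathbb P\Big(\|\widehat R^{\mathrm{hid}}-R\|>A\big(2^{I+J}/N\big)^{\gamma}\Big)\le A\,2^{-J}N^{1-p}+2M\exp(-2^I).$$

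**Remark 3.1.** Randomization can be removed by taking the median of the outputs over all values of $U$. This median fails only if at least half of the outputs do. By Markov's inequality, the bound on the failure probability at most doubles.

## 4 Minimax upper and lower bounds

Both inequalities are optimal, for estimation and for learning.

**Theorem 4.1.** *Let $p>1$ and $C>1$. For all integers $n\ge m\ge2$ and $M\ge1$, and all $\delta\in(0,1/8]$,*
$$r^{\mathrm{obs}}_{n,\delta}\asymp\min\left\{1,\frac{d+\eta\Lambda}{\eta N}\right\}^{\gamma},\qquad r^{\mathrm{hid}}_{n,\delta}\asymp\min\left\{1,\frac{d+\Lambda+\eta^{-p}}{\eta N}\right\}^{\gamma}.$$
*If $M\ge2$, then $e^\star_{n,\delta}\asymp r^\star_{n,\delta}$ in both models. This order is attained by minimizing $\widehat R^{\mathrm{obs}}$ or $\widehat R^{\mathrm{hid}}$, suitably tuned, over $\Theta$.*

The excluded cases $C=1$ and $m=1$ force deterministic cycle lengths, so that nothing is hidden. As in [1], the theorem concerns a process started at a regeneration and a known class $\mathfrak P$. We do not treat stationary starts or adaptation to $(m,C,p)$.

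**Remark 4.1.** The term $\eta^{-p}$ is added to the complexity $d$ and does not multiply it. Hiding the boundaries therefore costs only a constant factor when $\eta\gtrsim1$, and also when $d\gtrsim\Lambda+\eta^{-p}$. The boundaries are most valuable for small classes at high confidence.

## 5 Consequences in various regimes

In this section the assumptions of Theorem 4.1 hold, and constants may also depend on $M$ and on the exponents $a$ and $q$. Substituting $\delta=N^{-a}$ gives the following.

**Corollary 5.1.** *Let $\delta=N^{-a}\le1/8$ with $a>0$. If $a\le p-1$, both minimax errors are of order $((\log N)/N)^\gamma$. If $a>p-1$, then*
$$r^{\mathrm{obs}}_{n,\delta}\asymp N^{-\gamma(p-a)_+},\qquad r^{\mathrm{hid}}_{n,\delta}\asymp N^{-\gamma(p^2-(p+1)a)_+}.$$

For comparison, we record the familiar effect of one long cycle on an average; see [6, 8].

**Proposition 5.2.** *Let $N\ge2$. Let $\widehat R$ be the average of $Y_t$ over $(0,n]$, or over the completed cycles as in [1]. Then*
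$$\sup_{\mathfrak P}\mathbb P(\|\widehat R-R\|\ge1/24)\gtrsim N^{1-p}.$$

Three exponents thus appear: $p-1<p^2/(p+1)<p$. The separation is also visible without reference to a confidence level.

**Corollary 5.3.** *In each model, one estimator attains the order in Theorem 4.1 for all $\delta\in(0,1/8]$. Moreover, for every $q>0$,*
$$\inf_{\widetilde R}\sup_{\mathfrak P}\mathbb E\|\widetilde R-R\|^q\asymp\begin{cases}N^{-q\gamma}+N^{-p}&\text{in the observed model},\\ N^{-q\gamma}+N^{-p^2/(p+1)}&\text{in the hidden model}.\end{cases}$$

For $p=2$, the minimax fourth moment is of order $N^{-2}$ with the boundaries and $N^{-4/3}$ without them. For the empirical averages, the worst-case fourth moment is at least of order $N^{-1}$.

## 6 Proofs

### 6.1 Preliminary estimates

We use two classical inequalities. For martingale differences $\zeta_j$, Burkholder's inequality [5] and $\bar p\le2$ give
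$$\mathbb E\max_k\Big|\sum_{j\le k}\zeta_j\Big|^{\bar p}\lesssim\sum_j\mathbb E|\zeta_j|^{\bar p}.\tag{6.1}$$
For i.i.d. centered $\zeta_j$, $p\ge2$ and $x>0$, the Fuk–Nagaev inequality [14, Corollary 1.8] gives, with $a_p$ depending only on $p$,
$$\mathbb P\Big(\Big|\sum_{j\le k}\zeta_j\Big|\ge x\Big)\le a_pk\,\mathbb E|\zeta_1|^px^{-p}+2\exp\Big(-\frac{x^2}{a_pk\,\mathbb E\zeta_1^2}\Big).\tag{6.2}$$

Put $\epsilon_0=(2e)^{-4}$. If each of $k$ adapted events has conditional probability at most $\epsilon_0$ given the past, a union bound over subsets gives
$$\mathbb P(\text{at least }k/4\text{ of them occur})\le2^k\epsilon_0^{k/4}=e^{-k}.\tag{6.3}$$

Let $\nu(t)=\min\{k\ge0:S_k\ge t\}$. This bounded stopping time counts the cycles starting in $[0,t)$. Put $\sigma(t)=S_{\nu(t)}$, and let $\mathcal H(t)$ be the $\sigma$-field of the cycles up to index $\nu(t)$. The cycles after $\sigma(t)$ form a copy of the process, independent of $\mathcal H(t)$.

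**Lemma 6.1.** *There is a constant $A_0\ge1$ such that the following hold for $t\ge m$.*

*(a) For every $\theta$,*
$$\mathbb E\max_{u\le t}\Big|\sum_{v\le u}\{Y_v(\theta)-R(\theta)\}\Big|^{\bar p}\lesssim tm^{\bar p-1}.$$

*(b) If $W_j=w(\Delta_j)$ with $0\le W_j\le\Delta_j$, $k\ge1$ and $x\ge km/400$, then*
$$\mathbb P\Big(\Big|\sum_{j\le k}(W_j-\mathbb EW_j)\Big|\ge x\Big)\lesssim k(m/x)^p.$$

*(c) Let $b\ge A_0m$ and $X(t)=\sum_{j\le\nu(t)}\Delta_j\mathbf 1_{\{\Delta_j>b\}}$. For $x\ge t/64$,*
$$\mathbb P(X(t)\ge x)\lesssim(t/m)(m/x)^p.$$

*Proof.* The moment assumption gives $\mathbb E[\Delta_1\mathbf 1_{\{\Delta_1>y\}}]\le Cm(m/y)^{p-1}$. For $y=(2C)^{1/(p-1)}m$, it follows that $\mathbb E\min(\Delta_1,y)\ge m/2$. Since $\sum_{j\le\nu(t)}\min(\Delta_j,y)\le t+y$, Wald's identity yields $\mathbb E\nu(t)\lesssim t/m$.

(a) The maximum is at most $\max_{k\le\nu(t)}|\sum_{j\le k}\xi_{j,\theta}|+\max_{j\le\nu(t)}\Delta_j$. By (6.1) and Wald's identity, each term has $\bar p$-th moment $\lesssim\mathbb E\nu(t)\,\mathbb E\Delta_1^{\bar p}\lesssim tm^{\bar p-1}$.

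(b) For $p\le2$, use (6.1) and Markov's inequality. For $p>2$, use (6.2). Its exponential term is at most $2e^{-cx/m}\lesssim(m/x)^p$.

(c) Suppose first that $x\ge2t$. Since $X(t)\le t+\Delta_{\nu(t)}$, the event forces $\Delta_{\nu(t)}\ge x/2$. This has probability at most $\mathbb E\nu(t)\,\mathbb E\Delta_1^p\,(2/x)^p$, as required.

For $x<2t$, it suffices to prove the bound $\lesssim(t/m)^{1-p}$. Take $k=\lceil2t/m\rceil\le3t/m$ and $W_j=\Delta_j\mathbf 1_{\{\Delta_j>b\}}$. For $A_0$ large, $k\mathbb EW_1\le t/128$. The event then implies
$$S_k<t\qquad\text{or}\qquad\sum_{j\le k}(W_j-\mathbb EW_j)\ge t/128.$$
By (b), both have probability $\lesssim(t/m)^{1-p}$. ∎

### 6.2 Proof of Theorem 3.1

We first treat one group, and then split according to the number of completed groups.

Call a group *inaccurate at $\theta$* if its average differs from $R(\theta)$ by more than $A_1s^{-\gamma}$. This is impossible when $s^\gamma\le A_1$. Otherwise, Lemma 6.1(b) and (6.1) bound its probability by
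$$\mathbb P(S_s<sm/2)+\mathbb P\Big(\Big|\sum_{j\le s}\xi_{j,\theta}\Big|>\tfrac12A_1ms^{1/\bar p}\Big)\lesssim A_1^{(1-p)/\gamma}+A_1^{-\bar p}.$$
Fix $A_1$ so that this probability is at most $\epsilon_0$.

Let $G$ be the number of completed groups, $g_0=\lceil4d\rceil+3$ and $g_1=N/(2s)$. If $g_0>g_1$, then $Me^{-N/(8s)}\ge1/(2e)$ and the theorem is trivial. Otherwise $g_0sm\le n/2$, and Lemma 6.1(b) gives
$$\mathbb P(G<g_0)=\mathbb P(S_{g_0s}>n)\lesssim sdN^{-p}.$$

For $g\ge g_0$, let $F_g$ be the event that $G=g$ and $\|\widehat R^{\mathrm{obs}}-R\|>A_1s^{-\gamma}$. On $F_g$, there is a $\theta$ at which at least $g/2$ of the first $g$ groups are inaccurate. By (6.3), the values $g>g_1-1$ contribute $\lesssim Me^{-g_1}$ in total.

Now let $g_0\le g\le g_1-1$. On $F_g$, one of the first $g+1$ groups is longer than $n/(g+1)\ge2sm$. For a given group, this has probability $\lesssim s(g+1)^pN^{-p}$. The other $g$ groups are independent of it, and at least $g/2-1\ge g/4$ of them are inaccurate at a common $\theta$. Hence
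$$\mathbb P(F_g)\lesssim sN^{-p}(g+1)^{p+1}Me^{-g}.$$
Since $M\le e^{g/4}$, these terms sum to $\lesssim sN^{-p}$. ∎

### 6.3 Proof of Theorem 3.2

We distinguish windows spoiled by long cycles from windows spoiled by ordinary fluctuations. We then bound the joint probability of a long cycle and of many spoiled windows before it. This controls every way in which the estimator can fail.

If $b<A_0m$, then $2^L/N\gtrsim1$ and there is nothing to prove. Assume that $b\ge A_0m$, so that $b2^L\ge n/16$. Put
$$\epsilon=(m/b)^{p-1}\le1,\qquad r=A_1(m/b)^\gamma\lesssim(2^L/N)^\gamma,$$
where the constant $A_1$ is chosen in the next step.

**Noisy windows.** A slot $(a,a+2b]$ is *void* if $[a,a+b]$ contains no regeneration time. It is *noisy at $\theta$* if it is not void and its mean differs from $R(\theta)$ by more than $r$.

Condition on $U$ and $\mathcal H(a)$. If the slot is not void, the centered sum over its second half is a difference of two centered partial sums of the process after $\sigma(a)$, each with at most $2b$ terms. By Lemma 6.1(a), we can fix $A_1$ so that the slot is noisy at $\theta$ with conditional probability at most $\epsilon_0$. For fixed $U$, this event belongs to $\mathcal H(a+2b)$.

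Call a window noisy at $\theta$ if at least a quarter of its slots are. By (6.3),
$$\mathbb P(\text{window }j\text{ is noisy at }\theta)\le\exp(-2^j).\tag{6.4}$$

**Covered windows.** Let $X_i$ be the total length of the cycles longer than $b$ that start in $[T_i,T_{i+1})$. For all integers $j\ge i$, put
$$O_{i,j}=\{X_i\ge b2^{j-3}\}\in\mathcal H(T_{i+1}).$$
These events decrease in $j$. For deterministic $t\le T_i$, the variable $X_i$ is at most the quantity $X(T_{i+1})$ of Lemma 6.1(c), computed from the cycles after $\sigma(t)$. Also $b2^{j-3}\ge T_{i+1}/64$. Consequently,
$$\begin{gathered}O_{i,j}\text{ is contained in an event that is determined by the cycles after }\sigma(t)\\ \text{and has probability }\lesssim\epsilon2^{i-pj}.\end{gathered}\tag{6.5}$$

Call window $j$ *covered* if $O_{i,j}$ occurs for some $i\le j$. Suppose that it is not covered. The first halves of its void slots are disjoint intervals of length $b$, each inside a cycle longer than $b$. At most one of these cycles starts before $T_j$. Their total length is therefore less than $2b2^{j-3}$, so fewer than a quarter of the slots are void. We conclude that
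$$|\widehat\mu_j(\theta)-R(\theta)|\le r\quad\text{if window }j\text{ is neither covered nor noisy at }\theta.\tag{6.6}$$

**The selected coordinates.** For $k<I$, let $D_k$ be the event that window $k$ is not covered and is noisy at some $\theta\in\widehat\Theta$. Let $t_k=T_k+2b2^k$ be the end of its last slot.

**Lemma 6.2.** *If $k<I$ and the event $F$ is determined by the cycles after $\sigma(t_k)$, then*
$$\mathbb P(D_k\cap F)\lesssim\exp(-2^k)\,\mathbb P(F).$$

*Proof.* All candidate windows are shifted by the same $U$. Hence $\widehat\Theta=\Psi((Y_{T_I+U+t})_{t\ge1})$ for a fixed map $\Psi$ whose values have at most $(h+1)^2\lesssim1$ elements. For $v\ge0$, put
$$\Psi_v=\Psi\big((Y_{\sigma(t_k)+v+t})_{t\ge1}\big).$$
If window $k$ is not covered, every cycle starting before $t_k$ has length at most $b2^k$. Thus $\sigma(t_k)\le T_{k+1}\le T_I$. On $D_k$ we therefore have $\widehat\Theta=\Psi_v$ with $v=T_I+U-\sigma(t_k)\in[0,5b2^I)$. Given the whole process, each value of $v$ has probability at most $1/(b2^I)$. It follows that
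$$\mathbb P(D_k\cap F)\le\frac1{b2^I}\sum_{0\le v<5b2^I}\ \sum_{\theta\in\Theta}\mathbb P\big(F,\ \theta\in\Psi_v,\ \text{window }k\text{ is noisy at }\theta\big).$$
The last of the three conditions belongs to $\mathcal H(t_k)$, while the first two are determined by the cycles after $\sigma(t_k)$. Independence and (6.4) bound the right side by $5(h+1)^2\exp(-2^k)\mathbb P(F)$. ∎

Call window $k$ *bad* if it is covered, or if $k<I$ and $D_k$ occurs. Let $V_i$ count the bad windows among $0,\dots,i-1$. Fix exponents $1<\alpha<\alpha'<p$ depending only on $p$.

**Lemma 6.3.** *For $0\le i\le L$, $j\ge i$ and $x\ge0$,*
$$\mathbb P(O_{i,j},\ V_i\ge x)\lesssim\epsilon\,2^{i-pj-\alpha x}.$$

*Proof.* The case $x=0$ is (6.5), so let $x>0$. Let $G_k$ be the number of integers $l\ge k$ for which $O_{k,l}$ occurs. By (6.5),
$$\mathbb P(G_k\ge g\mid\mathcal H(T_k))\lesssim2^{(1-p)k-pg},\qquad g\ge1.$$
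Therefore $\mathbb E[2^{\alpha'G_k}\mid\mathcal H(T_k)]\le1+A2^{(1-p)k}$. The product of these bounds over $k$ converges. The variable $\Gamma=\sum_{k<i}G_k$ thus satisfies $\mathbb E2^{\alpha'\Gamma}\lesssim1$. It is $\mathcal H(T_i)$-measurable and bounds the number of covered windows before $i$. Markov's inequality and (6.5) give
$$\mathbb P(O_{i,j},\ \Gamma\ge\alpha x/\alpha')\lesssim\epsilon2^{i-pj-\alpha x}.$$

Put $\kappa=1-\alpha/\alpha'>0$. If $V_i\ge x$ and $\Gamma<\alpha x/\alpha'$, then $D_k$ occurs for more than $\kappa x$ indices $k<\min(i,I)$. One of them satisfies $k\ge\kappa x-1$. Since $t_k\le T_i$, we may combine (6.5), at $t=t_k$, with Lemma 6.2. This case contributes
$$\lesssim\epsilon2^{i-pj}\sum_{k\ge\kappa x-1}\exp(-2^k)\lesssim\epsilon2^{i-pj-\alpha x}.\qquad∎$$

**Four exceptional events.** Let $E_1$ be the event that at least $I+1$ windows are bad. The last bad window $j$ then satisfies $j\ge I$, so $O_{i,j}$ occurs for some $i\le j$. With $x=V_i\le i$, we have $I+1\le x+j-i+1$, that is, $j\ge i+I-x$. Lemma 6.3, applied to $O_{i,\max(i,\,i+I-x)}$, gives
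$$\mathbb P(E_1)\lesssim\sum_{i\ge0}\sum_{x=0}^i\epsilon2^{i-p(i+I-x)-\alpha x}\lesssim\epsilon2^{-pI}\sum_{i\ge0}2^{(1-\alpha)i}\lesssim\epsilon2^{I-pL}.$$
The last step uses $\alpha>1$ and $I\ge pJ$.

Let $E_2$ be the event that window $L$ is bad and at least $J+1$ windows are bad. Then some $O_{i,L}$ occurs, and $V_i\ge J+1-(L-i+1)=i-I$. Hence
$$\mathbb P(E_2)\lesssim\sum_{i=0}^L\epsilon2^{i-pL-\alpha(i-I)_+}\lesssim\epsilon2^{I-pL}.$$

Let $E_3$ be the event that all candidates are covered. Write $f_u$ for the probability that $j_0,\dots,j_u$ are covered. On that event, some $O_{i,j_u}$ occurs. Either $i\le I$, or $j_l<i\le j_{l+1}$ for some $l<u$. In the second case, the event that $j_0,\dots,j_l$ are covered belongs to $\mathcal H(T_i)$. Summing (6.5) over $i$ and using $\epsilon\le1$, we get
$$f_u\lesssim\epsilon2^{I-pj_u}+\sum_{l<u}f_l\,2^{j_{l+1}-pj_u}.$$
Since $j_{l+1}\le pj_l+1$ and $h\lesssim1$, induction gives $f_u\lesssim\epsilon2^{I-pj_u}$. In particular, $\mathbb P(E_3)\lesssim\epsilon2^{I-pL}$.

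Let $E_4$ be the event that some window $j\ge I$ is noisy at some $\theta\in\Theta$. By (6.4), $\mathbb P(E_4)\le2M\exp(-2^I)$.

Finally,
$$\epsilon2^{I-pL}=2^{-J}\big(m/(b2^L)\big)^{p-1}\lesssim2^{-J}N^{1-p}.$$
The union of the four events therefore satisfies the probability bound in the theorem.

**Conclusion.** Suppose that none of these events occurs, and fix $\theta\in\widehat\Theta$. By (6.6), every window that is not bad gives a value in $\mathcal I=[R(\theta)-r,R(\theta)+r]$. There are at least $J+1$ such windows, so the clipping interval meets $\mathcal I$.

If window $L$ is not bad, the projection of $\widehat\mu_L(\theta)$ therefore stays in $\mathcal I$. If it is bad, at most $J$ windows are bad, and the whole clipping interval lies in $\mathcal I$. In both cases, $|\overline R(\theta)-R(\theta)|\le r$.

Some candidate $j^*$ is not covered, and so $\|\widehat\mu_{j^*}-R\|\le r$. Both $\widehat\mu_{j^*}$ and the selected estimate are then within $2r$ of $\overline R$ on $\widehat\Theta$. Their distance is attained on $\widehat\Theta$, so it is at most $4r$. Hence $\|\widehat R^{\mathrm{hid}}-R\|\le5r$. ∎

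### 6.4 Proof of Theorem 4.1

The upper bounds follow by tuning the two estimators. For the lower bounds, we build a family of laws in $\mathfrak P$ and use it in four testing arguments.

**Upper bounds.** In Theorem 3.1, take $s=\lfloor c/\varphi^{\mathrm{obs}}\rfloor$. If $s=0$, the desired bound is trivial. Otherwise $sdN^{-p}\le c\delta$ and $N/s\ge(d+\Lambda)/c$. For small $c$, the failure probability is at most $\delta$, and the error is $\lesssim(\varphi^{\mathrm{obs}})^\gamma$.

In Theorem 3.2, take the least $J\ge1$ with $2^J\ge2A/\eta$, and then the least $I\ge pJ$ with $2^I\ge\log(4M/\delta)$. The failure probability is at most $\delta$, and $2^{I+J}/N\lesssim\varphi^{\mathrm{hid}}$.

A minimizer of an estimate $\widetilde R$ has excess risk at most $2\|\widetilde R-R\|$. This gives the upper bounds for learning.

**A family of laws.** Fix $c_0\in(0,1/24]$ with $(1+c_0)(1+2^pc_0)\le C$. For $z\in(0,1]$, put
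$$(\rho,w,\beta)=\begin{cases}(c_0,\ m,\ \sqrt z/4),&p\ge2,\\ (c_0z,\ \lceil mz^{-1/p}\rceil,\ 1/4),&p<2.\end{cases}$$
In both cases,
$$\rho w\le2c_0m,\qquad\rho w^p\le2^pc_0m^p,\qquad16\rho\beta^2=c_0z,\qquad\rho w\beta\ge c_0mz^\gamma/4.$$

A cycle will consist of $H\ge1$ *bricks*, on each of which $Y_t$ is constant. We first draw $H$ and a *type* in $\{0,1,\dots,\max(2,M)\}$ for each brick. Given these, the bricks are independent. Within each testing problem, $H$ has the same law under all hypotheses, and $\mathbb EH^p\le1+c_0$. Put $\bar m=m/\mathbb EH$.

With probability $\rho$, a brick is *informative* and has length $w$. Otherwise, its length takes the values $\lfloor m_0\rfloor$ and $\lceil m_0\rceil$ with mean
$$m_0=(\bar m-\rho w)/(1-\rho)\in[m/2,m].$$
The value of a brick has independent Bernoulli$(1/2)$ coordinates, with one exception: in an informative brick of type $a\in\Theta$, coordinate $a$ is Bernoulli$(1/2-\beta)$.

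Since $m\ge2$ is an integer, the bricks that are not informative have lengths in $[m/3,m]$. The mean brick length is $\bar m$, so $\mathbb E\Delta_1=m$. Minkowski's inequality gives
$$\mathbb E\Delta_1^p\le\mathbb EH^p\,(1+2^pc_0)m^p\le Cm^p.$$
These laws therefore belong to $\mathfrak P$. Bounding Bernoulli relative entropies by $\chi^2$ divergences, we also get
$$\mathrm{KL}(\text{brick of one type}\,\Vert\,\text{brick of another type})\le16\rho\beta^2\le z/8.\tag{6.7}$$

Let $\pi_\theta$ be the expected number of bricks of type $\theta$ in a cycle, divided by $\mathbb EH$. Then
$$R(\theta)=1/2-\psi\pi_\theta,\qquad\psi=\rho w\beta/\bar m\gtrsim z^\gamma.$$
Under each hypothesis $P_a$ below, a cycle is a single brick of type $a$ with probability at least $1-c_0$. Hence $\pi_a\ge3/4$, and $\pi_\theta\le1/4$ for $\theta\ne a$. An estimate with error below $\psi/4$ identifies $a$. When $M\ge2$, so does a parameter with excess risk below $\psi/2$. Consequently, *if no test identifies $a$ with error probability at most $\delta$ under every hypothesis, the minimax errors are $\gtrsim z^\gamma$.*

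Put
$$B=\lceil4N\rceil,\qquad\omega=c_0B^{-p}/2,\qquad K=\lceil16\delta/\omega\rceil.$$
Then $\min(K,B)\lesssim1+\eta N$. The first $B$ bricks cover $(0,n]$, and we reveal their lengths and values to the test. Since $\delta\le1/8$, the data-processing inequality shows that
$$P(E)\ge\tfrac78,\quad Q(E)\le2\delta\quad\Longrightarrow\quad\mathrm{KL}(P\Vert Q)\ge\tfrac78\log\tfrac1{2\delta}-\log2\ge\Lambda/4.\tag{6.8}$$

**Observed model: the term $\Lambda/N$.** Under $P_a$, for $a=1,2$, let every cycle be one brick of type $a$. Take $z=\min\{1,\Lambda/B\}$. By (6.7), the relative entropy of the data is at most $\Lambda/8$. By (6.8), no test has both error probabilities at most $\delta$.

**Observed model: the term $d/(\eta N)$.** Under $P_a$, a cycle is one brick of type $a$ with probability $1-\omega$. Otherwise, it is a *giant* cycle of $B$ bricks of type $0$. Take $z=\min\{1,d/\min(K,B)\}$.

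If $K\le B$, let $E$ be the event that one of the first $K$ cycles is giant. Its probability is at least $K\omega/2\ge8\delta$. If $K>B$, let $E$ be the whole space, so that again $\mathbb P(E)\ge8\delta$.

Condition on which cycles are giant; this has the same law under all hypotheses. On $E$, at most $\min(K,B)$ of the revealed bricks depend on $a$. The conditional laws of the data, boundaries included, thus have pairwise relative entropies at most $d/8$.

For $M\ge4$, Fano's inequality gives an average conditional error probability of at least
$$1-\frac{d/8+\log2}{\log M}\ge\frac14.$$
For $M\le3$, Pinsker's inequality applied to two hypotheses gives the same lower bound $1/4$. The average error probability is therefore at least $2\delta$. Together with the previous step, this proves the lower bounds in the observed model.

**Hidden model: two hypotheses.** If $K>B/4$, then $K\ge2$ and $16\delta/\omega\ge K/2>B/8$. Thus $\eta\gtrsim1$ and $\varphi^{\mathrm{hid}}\lesssim\varphi^{\mathrm{obs}}$, so the bound for the observed model suffices. Assume from now on that $K\le B/4$.

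There are three kinds of cycles:

- a *giant* cycle has $B$ bricks, and has probability $\omega$;
- a *medium* cycle has a number of bricks uniform on $\{1,\dots,2K\}$, and has probability $\omega'=c_0(2K)^{-p}/2$;
- a *simple* cycle has one brick, and has the remaining probability.

Then $\mathbb EH^p\le1+c_0$, and the first $2K$ cycles are all simple with probability at least $1/2$.

Under $P_2$, medium cycles have bricks of type $1$, and all other bricks have type $2$. Let $\Pi$ be the law of the resulting infinite sequence of types. Under $P_1$, simple and medium cycles have bricks of type $1$. The types in a giant cycle are the first $B$ terms of a draw from $\Pi$. A giant cycle under $P_1$ thus imitates a fresh run of $P_2$.

For $0\le i\le k\le2K$, let $Q_{i,k}$ be the law of the revealed bricks when the types are $i$ twos, then $k-i$ ones, then a draw from $\Pi$. By (6.7),
$$\mathrm{KL}(Q_{0,k}\Vert Q_{i,k})\le iz/8.\tag{6.9}$$
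Under $P_1$, consider the disjoint events that $k$ simple cycles are followed by a giant one. They show that, as measures on the revealed bricks,
$$P_1\ge\frac\omega2\sum_{k=0}^{2K}Q_{0,k}.\tag{6.10}$$
In the next two steps, suppose that a test has both error probabilities at most $\delta$. Let $E$ be the event that it chooses hypothesis $1$.

**Hidden model: the term $\Lambda/(\eta N)$.** Take $z=\min\{1,\Lambda/K\}$. Since $K\omega/2\ge8\delta$, (6.10) gives some $k<K$ with $Q_{0,k}(E)\ge7/8$. Under $P_2$, the first $k$ cycles are simple with probability at least $1/2$, so $Q_{k,k}(E)\le2\delta$. Now (6.8) contradicts (6.9).

**Hidden model: the term $\eta^{-p}/(\eta N)$.** Put $s=\lceil2K(2K/B)^p\rceil$ and $z=1/s$. Then
$$s\le K,\qquad\frac{\omega'}{4K}\ge\frac{\omega}{2s},\qquad s\lesssim1+\eta^{p+1}N.$$
Let $0\le i<s$ and $K<k\le2K$. Under $P_2$, the probability that $i$ simple cycles are followed by a medium cycle of $k-i$ bricks is at least $\omega'/(4K)$. These events are disjoint, so
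$$P_2\ge\frac\omega{2s}\sum_{k=K+1}^{2K}\sum_{i=0}^{s-1}Q_{i,k}.$$
By (6.9) and Pinsker's inequality, $Q_{0,k}(E^c)+Q_{i,k}(E)\ge3/4$ for these indices. Combining this with (6.10) gives
$$2\delta\ge P_1(E^c)+P_2(E)\ge\tfrac38K\omega\ge6\delta,$$
which is impossible.

The lower bounds for the observed model also hold in the hidden model. We have therefore obtained each of the three terms of $\varphi^{\mathrm{hid}}$, truncated at one. ∎

### 6.5 Proof of Proposition 5.2

Use the brick lengths of Section 6.4 with $\rho=0$, so that they all lie in $[m/3,m]$. Put $k=\lfloor N/2\rfloor$. With probability $c_0k^{-p}$, a cycle has $k$ bricks and all its losses equal one. Otherwise, it has one brick and all its losses equal zero. This law belongs to $\mathfrak P$, and $R(\theta)\le c_0\le1/24$.

With probability at least $c_0k^{1-p}/2$, one of the first $k$ cycles has losses equal to one. The first such cycle ends by time $2km\le n$ and has length at least $km/3\ge n/12$. Both averages are then at least $1/12$. ∎

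### 6.6 Proof of Corollary 5.3

We intersect confidence sets as in [7], and then sum over the confidence levels. Fix one of the two models.

For $k\ge3$, let $\varphi_k$ be the value of $\varphi^\star$ at $\delta=2^{-k}$. Theorem 4.1 gives a data-dependent closed ball $\mathcal B_k$ in $[0,1]^\Theta$, of radius $\rho_k=A\min\{1,\varphi_k\}^\gamma$, that misses $R$ with probability at most $2^{-k}$. Taking $A\ge1$, this ball is the whole cube for all large $k$. Let $\widetilde R$ be the center of the box $\bigcap_{l\ge k}\mathcal B_l$, for the least $k\ge3$ that makes it nonempty.

Let $k^*$ be the least $k\ge3$ with $R\in\bigcap_{l\ge k}\mathcal B_l$. Then
$$\|\widetilde R-R\|\le2\rho_{k^*},\qquad\mathbb P(k^*>k)\le2^{1-k}.$$
Halving $\delta$ changes $\varphi^\star$ by a bounded factor, so this proves the first assertion. It also gives
$$\mathbb E\|\widetilde R-R\|^q\lesssim\sum_{k\ge3}2^{-k}\min\{1,\varphi_k\}^{q\gamma}.$$

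Put $(a,\lambda)=(p,1)$ in the observed model, and $(a,\lambda)=(p^2/(p+1),\,p+1)$ in the hidden model. In both cases $a\lambda>1$. Young's inequality gives $k/\eta\le k^2+\eta^{-(p+1)}$, and hence, in both models,
$$\varphi_k\lesssim k^2/N+(2^kN^{-a})^\lambda.$$
The first term contributes $\lesssim N^{-q\gamma}$ to the sum. The second contributes at most a constant times
$$\sum_{k\ge3}2^{-k}\min\{1,2^kN^{-a}\}^{\lambda q\gamma}.$$
If $\lambda q\gamma>1$, this is $\lesssim N^{-a}$. Otherwise, replace the exponent $\lambda q\gamma$ by the smaller exponent $q\gamma/a<1$ to get $\lesssim N^{-q\gamma}$. This proves the upper bounds.

Conversely, every estimator satisfies $\sup_{\mathfrak P}\mathbb E\|\widetilde R-R\|^q\ge\delta\,(r^\star_{n,\delta})^q$. Theorem 4.1, applied at $\delta=1/8$ and at $\delta=N^{-a}/8$, gives the two terms of the lower bound. ∎

## References

[1] I. Banerjee and P. Alquier. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119, 2026.

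[2] P. Bertail and S. Clémençon. Regeneration-based statistics for Harris recurrent Markov chains. In *Dependence in Probability and Statistics*. Springer, 2006.

[3] P. Bertail and S. Clémençon. Sharp bounds for the tails of functionals of Markov chains. *Theory Probab. Appl.* 54, 2010.

[4] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59, 2013.

[5] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

[6] J. Dedecker, S. Gouëzel and F. Merlevède. Large and moderate deviations for bounded functions of slowly mixing Markov chains. arXiv:1607.06224, 2016.

[7] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2016.

[8] S. Gouëzel and I. Melbourne. Moment bounds and concentration inequalities for slowly mixing dynamical systems. arXiv:1404.0645, 2014.

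[9] D. C. Jerison. A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866, 2026.

[10] K. Łatuszyński, B. Miasojedow and W. Niemiro. Nonasymptotic bounds on the estimation error for regenerative MCMC algorithms. arXiv:0907.4915, 2009.

[11] E. Löcherbach and D. Loukianova. Polynomial deviation bounds for recurrent Harris processes having general state space. arXiv:1103.5610, 2011.

[12] A. Lovas and M. Tukora. Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974, 2026.

[13] P. Mykland, L. Tierney and B. Yu. Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.* 90, 1995.

[14] S. V. Nagaev. Large deviations of sums of independent random variables. *Ann. Probab.* 7, 1979.

[15] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.
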